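# A NEAREST POINT PROOF OF THE MEAN VALUE THEOREM FOR CORRESPONDENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Penot's coderivative estimate for the Lipschitz rate of a multimapping with closed graph between Banach spaces. As in the original proof, the product carries the sum norm and the normal sprout is amiable with respect to the graph. The estimate is obtained from an approximate nearest point of the graph, and no calculus rule is used beyond the assumed amiability.

*Key words and phrases.* Amiability, coderivative, exact penalization, mean value theorem, multimapping, normal sprout, pseudo-Lipschitz property.

## 1. Introduction

A mean value theorem turns a bound on derivatives into a bound on increments. Nonsmooth versions were obtained by Lebourg [11] for Lipschitz functions, and by Penot [14] and Zagrodny [16] for lower semicontinuous functions. For a multimapping $F:X\rightrightarrows Y$ the natural conclusion is the pseudo-Lipschitz inequality of Aubin [1],

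$$d(v,F(u'))\le c\|u-u'\|\qquad\text{for } v\in F(u)\cap V,$$

and the natural assumption is a bound on coderivatives. Criteria of this kind, or their counterparts for metric regularity, were given by Ioffe [7], Mordukhovich [12], and Jourani and Thibault [10], among others. Penot's theorem [15, Theorem 3.1] gives the inequality with the exact constant and an arbitrary set $V$. It uses only a bounded set of normals, called a sprout, which need not be stable under scaling.

The proof in [15] applies Ekeland's principle to $\|x-u'\|$ on the graph, after renorming the product. It then rescales the perturbed function and decomposes its subgradients by the rules of convex analysis. Later treatments for normal cones pass through a metric criterion for an auxiliary distance on the product ([4], [8]; see also [9]). In finite dimensions there is also a route through the Lipschitz behavior of $(x,y)\mapsto d(y,F(x))$; see [13].

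The aim of this note is to prove Penot's theorem more directly. We look for a point of the graph nearest to $(u',v)$ for the distance $a\|x-u'\|+b\|y-v\|$, where $a/b$ is slightly larger than $c$. A nearest point with $x\ne u'$ would give a normal that the assumption forbids. So the point lies over $u'$, and comparing it with $(u,v)$ gives the estimate. Exact nearest points may not exist, but the approximate ones given by Ekeland's principle suffice.

The ingredients have a history. The use of a variational principle followed by a fuzzy optimality condition is common to [7], [8] and [15], and is retained here. The idea of measuring regularity by the distance to the graph is Thibault's graph regularity (see [8, Definition 2.4 and Proposition 2.5]). Replacing the constraint $x=u'$ by a multiple of $\|x-u'\|$ is exact penalization, as in [3]. Our contribution is an arrangement of these ideas that needs no renorming, rescaling, convex sum rule or intermediate criterion.

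Section 2 contains the definitions and section 3 the theorem and its proof. In section 4 we compare the proofs and show that the closedness of the graph and the choice of norm, which are left implicit in the statement of [15], are needed.

## 2. Sprouts and approximate minimizers

Throughout, $X$ and $Y$ are real Banach spaces. The product $X\times Y$ has the norm $\|x\|+\|y\|$, so that the dual norm is $\max(\|x^*\|,\|y^*\|)$. A multimapping is identified with its graph. We write $B(z,r)$ for a closed ball and set $B(V,\beta):=V+\beta B_Y$, where $B_Y$ is the closed unit ball. The excess of $C$ over $D$ is $e(C,D):=\sup_{y\in C}d(y,D)$, with $d(y,\emptyset)=+\infty$. A supremum of an empty family of nonnegative numbers is $0$.

The next notions come from [15]. A *normal sprout* $\widehat N$ assigns to a subset $S$ of a Banach space $Z$ and a point $z\in\operatorname{cl}S$ a subset $\widehat N(S,z)$ of the dual unit ball $B_{Z^*}$. It depends only on the part of $S$ near $z$. It contains each $z^*\in B_{Z^*}$ such that $\langle z^*,w-z\rangle\le0$ for all $w\in S$, and it contains nothing else when $S$ is convex. The proof in section 3 uses none of these axioms, but only the following property.

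**Definition 2.1.** The sprout $\widehat N$ is *amiable* with respect to $S\subset Z$ if the following holds. Whenever a convex $1$-Lipschitz function $g:Z\to\mathbb R$ attains its infimum on $S$ at $\bar z$, and $\varepsilon>0$, there are $z'\in B(\bar z,\varepsilon)$ and $z''\in S\cap B(\bar z,\varepsilon)$ with

$$0\in\partial g(z')+\widehat N(S,z'')+\varepsilon B_{Z^*}.$$

Here $\partial g$ is the subdifferential of convex analysis.

**Definition 2.2.** For $F:X\rightrightarrows Y$, $z\in F$ and $s\in(0,1)$, set

$$\widehat D^*F(z)(y^*):=\{x^*:(x^*,-y^*)\in\widehat N(F,z)\},$$

$$\|\widehat D^*F(z)\|_s:=\sup\{s\|y^*\|^{-1}:\ x^*\in\widehat D^*F(z)(y^*),\ \|x^*\|\ge s\},$$

with the convention $0^{-1}=+\infty$.

Thus, for $c>0$, the inequality $\|\widehat D^*F(z)\|_s\le c$ says exactly that

$$\text{no }(x^*,y^*)\in\widehat N(F,z)\text{ satisfies both }\ \|x^*\|\ge s\ \text{ and }\ \|y^*\|<s/c. \tag{2.1}$$

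We need Ekeland's principle [5] only in a weak form, with no estimate of the distance from $\bar z$ to $z_0$. For completeness we include the classical proof (see [6]).

**Lemma 2.1** (Ekeland). *Let $S$ be a closed subset of a Banach space $Z$, let $f:Z\to[0,+\infty)$ be continuous, and let $z_0\in S$, $\delta>0$. There is $\bar z\in S$ such that $f(\bar z)\le f(z_0)$ and $f+\delta\|\cdot-\bar z\|$ attains its infimum on $S$ at $\bar z$.*

*Proof.* For $z\in S$ the set $T(z):=\{w\in S:f(w)+\delta\|w-z\|\le f(z)\}$ is closed and contains $z$. Moreover $T(w)\subset T(z)$ whenever $w\in T(z)$. Choose inductively $z_{n+1}\in T(z_n)$ with $f(z_{n+1})\le\inf_{T(z_n)}f+2^{-n}$. Then $\delta\|w-z_{n+1}\|\le2^{-n}$ for all $w\in T(z_{n+1})$, so the nested sets $T(z_n)$ have exactly one common point $\bar z$. The relations $\bar z\in T(z_0)$ and $T(\bar z)=\{\bar z\}$ give the two assertions. $\square$

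## 3. The mean value theorem for multimappings

The following is [15, Theorem 3.1], with an explicit radius that depends only on $\alpha$, $\beta$ and $c$.

**Theorem 3.1.** *Let $F:X\rightrightarrows Y$ have a closed graph and let $\widehat N$ be amiable with respect to $F$. Let $s\in(0,1)$, $c\ge s$, $\alpha,\beta>0$, $x_0\in X$ and a nonempty set $V\subset Y$ be such that*

$$\|\widehat D^*F(x,y)\|_s\le c\qquad\text{for all }x\in B(x_0,\alpha),\ y\in F(x)\cap B(V,\beta). \tag{3.1}$$

*Then, for every $\rho>0$ with $3\rho<\alpha$ and $2c\rho<\beta$,*

$$e(F(u)\cap V,F(u'))\le c\|u-u'\|\qquad\text{for all }u,u'\in B(x_0,\rho).$$

The two corollaries drawn in [15] follow by exchanging $u$ and $u'$. The first is the case $V=Y$, with $\beta$ large.

**Corollary 3.1.** *If the assumptions of Theorem 3.1 hold with $V=Y$, then $F$ is Lipschitzian with rate $c$ for the Pompeiu-Hausdorff distance on $B(x_0,\rho)$, whenever $0<\rho<\alpha/3$.*

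The second concerns truncated values.

**Corollary 3.2.** *If the assumptions of Theorem 3.1 hold with $V=B(y_0,r)$, then for $\rho$ as in the theorem and $u,u'\in B(x_0,\rho)$,*

$$\max\{e(F(u)\cap B(y_0,r),F(u')),\ e(F(u')\cap B(y_0,r),F(u))\}\le c\|u-u'\|.$$

PROOF OF THE THEOREM. Fix $u,u'\in B(x_0,\rho)$ and $v\in F(u)\cap V$. For $\delta>0$ set

$$a:=s+2\delta,\qquad b:=s/c-2\delta,\qquad f(x,y):=a\|x-u'\|+b\|y-v\|.$$

As $\delta\to0$ we have $a/b\to c$. Take any $\delta$ so small that $b>0$, $a+\delta\le1$ and $2\rho a/b<\beta$. Lemma 2.1 with $z_0=(u,v)$ gives a point $\bar z=(\bar x,\bar y)\in F$ which minimizes $g:=f+\delta\|\cdot-\bar z\|$ on $F$ and satisfies

$$a\|\bar x-u'\|+b\|\bar y-v\|\le a\|u-u'\|. \tag{3.2}$$

It suffices to show that $\bar x=u'$. Indeed, (3.2) then gives $d(v,F(u'))\le(a/b)\|u-u'\|$, and we let $\delta\to0$.

Suppose $\bar x\ne u'$. By (3.2), $\|\bar x-x_0\|\le3\rho<\alpha$ and $\|\bar y-v\|\le2\rho a/b<\beta$. Hence there is $\varepsilon\in(0,\delta)$ such that $B(\bar z,\varepsilon)$ lies in $B(x_0,\alpha)\times B(V,\beta)$ and does not meet $\{u'\}\times Y$.

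The convex function $g$ is $1$-Lipschitz, since $a+\delta\le1$ and $b+\delta<s/c\le1$. Amiability gives $(x,y)\in B(\bar z,\varepsilon)$, $z\in F\cap B(\bar z,\varepsilon)$, $(p,q)\in\partial g(x,y)$ and $(x^*,y^*)\in\widehat N(F,z)$ with $\|p+x^*\|\le\varepsilon$ and $\|q+y^*\|\le\varepsilon$. Since $g(x,\cdot)$ is $(b+\delta)$-Lipschitz, $\|q\|\le b+\delta$. Since $x\ne u'$ and

$$\langle p,x-u'\rangle\ge g(x,y)-g(u',y)\ge(a-\delta)\|x-u'\|,$$

we have $\|p\|\ge a-\delta$. Therefore

$$\|x^*\|>a-2\delta=s,\qquad\|y^*\|<b+2\delta=s/c.$$

By (2.1), this contradicts (3.1) at the point $z$. $\square$

## 4. Comparisons and related results

**A.** In [15], and in the metric criteria [8, Theorem 3.1] and [9, Theorem 7], the Lipschitz constant is built into an auxiliary metric. It is recovered from Ekeland's estimate of the displacement. Here it is the ratio of the two weights of $f$, and Ekeland's term is only a vanishing error in the given norm. This has three effects.

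- The single inequality (3.2) both localizes $\bar z$ and gives the conclusion.
- The weights are taken next to the thresholds $s$ and $s/c$ in (2.1), so $g$ is admissible without rescaling. The four interdependent constants $c',b,m,a$ of [15] are replaced by one free parameter $\delta$. The endpoint $c=s$ needs no adjustment, whereas the choice $c^{-1}<m<s^{-1}$ in [15] presupposes $c>s$.
- The subgradient of $g$ is estimated from its definition and is never decomposed. Neither the convex sum rule nor the formula for the subdifferential of a norm is used.

The remaining variational step reflects the content of the theorem. Let $C\subset X$ be nonempty, closed and convex, and suppose that no nonzero continuous linear functional attains its supremum on $C$. The graph $F:=C\times\mathbb R$ is convex, so every sprout is amiable with respect to it, and $\widehat N(F,z)=\{0\}$ for all $z\in F$. Theorem 3.1 with $V=\mathbb R$ gives one $\rho>0$ such that $B(x_0,\rho)\subset C$ for every $x_0\in C$. Hence $C=X$. Thus any proof of the theorem also proves the existence of support points due to Bishop and Phelps [2], whose argument is the ancestor of Lemma 2.1.

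**B.** The closedness of the graph and the sum norm do not appear in the statement of [15, Theorem 3.1]. Both are used in its proof, the former when Ekeland's principle is applied on $F$. Neither can be omitted.

Let $F\subset\mathbb R^2$ be the graph of the function equal to $1$ on $\mathbb Q$ and to $0$ elsewhere. Let $\widehat N$ consist of the Fréchet normals of norm at most $1$, so that $\widehat N(F,z)=\{0\}\times[-1,1]$. If a convex $1$-Lipschitz function $g$ attains its infimum on $F$ at $z$, then by density $z$ minimizes $g$ on the horizontal line through $z$. So $g$ has a subgradient $(0,q)$ at $z$ with $|q|\le1$, and $\widehat N$ is amiable with respect to $F$. Condition (3.1) holds with $V=\mathbb R$, but $F$ is nowhere continuous.

Next, give $\mathbb R^2$ the maximum norm and let $F(x):=\{2x\}$. The graph is closed and convex, and $\widehat N(F,z)=\{(2t,-t):|t|\le1/3\}$. Condition (3.1) holds vacuously with $s=c=3/4$, although the Lipschitz rate of $F$ is $2$.

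**C.** It is observed in [15, section 4] that the classical mean value theorem needs information only around a segment. The usual subdivision argument puts Theorem 3.1 in that form.

**Proposition 4.1.** *Let $F$ have a closed graph and let $\widehat N$ be amiable with respect to $F$. Let $s\in(0,1)$, $c\ge s$, $(u,v)\in F$, $u'\in X$, $\alpha>0$ and $\beta>c\|u-u'\|$. Suppose that $\|\widehat D^*F(x,y)\|_s\le c$ whenever $d(x,[u,u'])\le\alpha$ and $y\in F(x)\cap B(v,\beta)$. Then $d(v,F(u'))\le c\|u-u'\|$.*

*Proof.* We may assume $u\ne u'$. Take $c'>c$ with $r:=c'\|u-u'\|<\beta$. Theorem 3.1 applies at every $x_0\in[u,u']$, with $V:=B(v,r)$ and with $\beta-r$ in place of $\beta$, and the same $\rho$ serves for all these points. Divide the segment by points $u_0=u,\dots,u_n=u'$ into equal parts of length at most $\rho$, and set $v_0:=v$.

If $v_k\in F(u_k)$ and $\|v_k-v\|\le c'\|u_k-u\|$, then $v_k\in V$. The theorem gives $v_{k+1}\in F(u_{k+1})$ with $\|v_{k+1}-v_k\|\le c'\|u_{k+1}-u_k\|$, so that $\|v_{k+1}-v\|\le c'\|u_{k+1}-u\|$. By induction $d(v,F(u'))\le c'\|u-u'\|$, and we let $c'$ decrease to $c$. $\square$

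In particular, applying the proposition with $\alpha-\rho$ in place of $\alpha$ shows that the condition $3\rho<\alpha$ in Theorem 3.1 can be relaxed to $\rho<\alpha$.
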